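# A short proof of exponential stability for bearing-only formation control under persistence of excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Tang, Cunha, Hamel and Silvestre on bearing-only tracking by single-integrator agents in $\mathbb R^d$, $d\ge2$. The graph is undirected and connected, and the desired formation is bearing persistently exciting with edge lengths bounded away from zero. Every collision-free solution then converges exponentially to the desired formation up to a translation, at an explicit rate that depends on a bound on the initial error. The proof multiplies the edge error by the running integral of the desired bearing projections and differentiates the product once. It requires no stability result from adaptive control and no bound on the desired positions.

## I. INTRODUCTION

Formation controllers are usually grouped by what the agents sense: positions, displacements, distances or bearings [1]. Constant bearings determine a formation at best up to translation and scale, and only under a rigidity condition [2]. Tang, Cunha, Hamel and Silvestre showed that moving bearings do better. If the desired formation is bearing persistently exciting (BPE), a distributed law stabilizes both its shape and its scale exponentially, without rigidity [3, Theorem 2]. The theory is developed further in [4].

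The squared error is a Lyapunov function for this law, but its derivative is only semi-definite. The difficulty is that excitation is a statement about constant vectors, whereas the error moves. The proof in [3] follows Loría and Panteley [5, Lemma 5] and the classical analysis of gradient estimators [6], [7]. It freezes the error at the start of a time window, substitutes the integral equation for the drift, and separates the two terms by a weighted inequality. It then estimates a double integral, absorbs it, and chooses the weight. The same lemma is invoked in the recent leader-follower analysis [8]. For linear systems there is a second route, through strict Lyapunov functions [9], [10]. There one builds a function from a weighted integral of the excitation, bounds it on both sides, and tunes a coefficient to dominate the cross terms.

This note replaces that part of the argument by the product rule. Let $z$ be the edge error multiplied by the integral of the desired projections since the start of the window. Then: 1) $z$ starts at zero; 2) by excitation, its final norm is at least a fixed multiple of the final error; 3) its squared speed is at most a fixed multiple of the dissipation rate. Hence the squared error left at the end of a window is at most a constant times the amount dissipated during it, which is exponential decay. There is no frozen state, drift estimate, double integral, second Lyapunov function or parameter to tune.

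Several ingredients come from earlier work. The pointwise relations in Lemma 1 are, up to the constants, those used in [3], and they are proved again here. Differentiating the product of an information matrix and an error is classical for least-squares estimators [11], and it is done for bearing formations in [8]. In those works the gain is the inverse of that matrix, which produces an exact cancellation. The observation made here is that the product is useful for a constant gain as well, because both terms of its derivative are controlled by the dissipation. Integrals of the excitation also underlie the known rate estimates for linear gradient flows [12]–[14], and no novelty is claimed for the linear case.

Section II fixes the notation and Section III recalls the excitation condition. Section IV states and proves the theorem. Section V treats two examples, and Section VI concludes.

## II. PRELIMINARIES ON GRAPHS AND FORMATIONS

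### A. Notation

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. For a unit vector $y\in\mathbb R^d$, the matrix $\pi_y:=I_d-yy^\top$ is the orthogonal projection onto $y^\perp$. If $x$ makes an angle $\theta\in[0,\pi]$ with $y$, then $\|\pi_yx\|=\|x\|\sin\theta$.

### B. Graph theory

Let $\mathcal G$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges and neighbor sets $\mathcal N_i$. Orient the edges arbitrarily and let $H\in\mathbb R^{m\times n}$ be the incidence matrix. Put
$$\bar H:=H\otimes I_d,\qquad U:=1_n\otimes I_d,\qquad L:=\bar H^\top\bar H .$$
By connectedness, the null space of $\bar H$ is the range of $U$. So, with $\lambda$ the smallest positive eigenvalue of $L$,
$$\|\bar Hx\|^2\ge\lambda\|x\|^2\quad\text{whenever }U^\top x=0.\tag{1}$$

### C. Formations

A configuration $p\in\mathbb R^{dn}$ stacks the positions $p_i\in\mathbb R^d$. For neighbors at distinct positions, write $p_{ij}:=p_j-p_i$ and $g_{ij}:=p_{ij}/\|p_{ij}\|$. If edge $k$ runs from $i$ to $j$, set $e_k:=p_{ij}$ and $g_k:=g_{ij}$, so that the stacked edge vector is $e=\bar Hp$. The block-diagonal matrix $\Pi:=\operatorname{diag}(\pi_{g_k})$ is an orthogonal projection, and $L_B:=\bar H^\top\Pi\bar H$ is the bearing Laplacian.

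## III. BEARING PERSISTENCE OF EXCITATION

**Definition 1** ([3]). A time-varying formation on a connected graph is *BPE* if there are $T,\mu>0$ such that
$$\int_t^{t+T}L_B(s)\,ds\ge\mu L\quad\text{for all }t\ge0 .$$

Equivalently, $w^\top\big(\int_t^{t+T}\Pi\,ds\big)w\ge\mu\|w\|^2$ for every $w$ in the range of $\bar H$. By the Cauchy–Schwarz inequality, every such $w$ satisfies
$$\Big\|\Big(\int_t^{t+T}\Pi(s)\,ds\Big)w\Big\|\ge\mu\|w\|.\tag{2}$$

## IV. BEARING-ONLY FORMATION CONTROL

The agents obey $\dot p_i=v_i$ from an initial time $t_0\ge0$. The desired configuration $p^*(t)$, $t\ge0$, is locally absolutely continuous, with known velocities $v_i^*=\dot p_i^*$. A star marks any quantity evaluated at $p^*$.

**Assumption 1.** The sensing graph $\mathcal G$ is undirected and connected.

**Assumption 2.** The desired formation is BPE, with constants $T$ and $\mu$.

**Assumption 3.** Neighbors do not collide, in the following sense.

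- (a) In the desired motion, $\|e_k^*(t)\|\ge\epsilon$ for some $\epsilon>0$, all $k$ and all $t\ge0$.
- (b) Along the solution considered, $e_k(t)\ne0$ for all $k$ and all $t\ge t_0$.

Remark 1 compares these assumptions with those of [3].

### A. The control law

The law proposed in [3], with gain $k_p>0$, is
$$v_i=v_i^*-k_p\sum_{j\in\mathcal N_i}\pi_{g_{ij}}p_{ij}^*.\tag{3}$$
Define
$$\tilde p:=p-p^*,\qquad \delta:=\tilde p-\tfrac1nUU^\top\tilde p(t_0),\qquad \tilde e:=e-e^*=\bar H\delta,\qquad r:=\|\Pi\tilde e\| .$$
Since $\pi_{g_{ij}}p_{ij}=0$, we have $-\pi_{g_{ij}}p^*_{ij}=\pi_{g_{ij}}(\tilde p_j-\tilde p_i)$. The closed loop is therefore
$$\dot\delta=-k_p\bar H^\top\Pi\tilde e.\tag{4}$$
The matrices $\Pi$ and $\Pi^*$ are continuous in time, so $\delta$ is continuously differentiable.

**Lemma 1.** Let Assumptions 1 and 3 hold, let $\|\delta(t_0)\|\le R$, and set $\kappa:=1+\sqrt2R/\epsilon$. Then, for all $t\ge t_0$,
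$$U^\top\delta=0,\qquad \frac{d}{dt}\|\delta\|^2=-2k_pr^2,\tag{5}$$
$$\|\dot{\tilde e}\|\le k_p\|L\|\,r,\qquad \|\Pi^*\tilde e\|\le\kappa r.\tag{6}$$

*Proof.* The first three relations follow on multiplying (4) by $U^\top$, $2\delta^\top$ and $\bar H$ respectively, because $U^\top\delta(t_0)=0$, $\bar HU=0$ and $\|\bar H\bar H^\top\|=\|L\|$.

By (5), $\|\tilde e_k\|=\|\delta_j-\delta_i\|\le\sqrt2R$ on each edge, so $\|e_k\|\le\kappa\|e_k^*\|$. Let $\theta_k$ be the angle between $e_k$ and $e_k^*$. Since $\pi_{g_k^*}\tilde e_k=\pi_{g_k^*}e_k$ and $\pi_{g_k}\tilde e_k=-\pi_{g_k}e_k^*$,
$$\|\pi_{g_k^*}\tilde e_k\|=\|e_k\|\sin\theta_k\le\kappa\|e_k^*\|\sin\theta_k=\kappa\|\pi_{g_k}\tilde e_k\| .$$
Square and sum over $k$. ∎

### B. Exponential stabilization

**Theorem 1.** Under Assumptions 1–3 and the control law (3), every solution with $\|\delta(t_0)\|\le R$ satisfies
$$\|\delta(t)\|^2\le(1+\sigma)^{-\lfloor(t-t_0)/T\rfloor}\,\|\delta(t_0)\|^2,\qquad t\ge t_0,\tag{7}$$
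where
$$\sigma:=\frac{2k_p\lambda\mu^2}{Tc^2},\qquad c:=\kappa+k_pT\|L\|,\qquad \kappa=1+\frac{\sqrt2R}{\epsilon}.$$
In particular, the equilibrium $\delta=0$, that is $\tilde p=\frac1nUU^\top\tilde p(t_0)$, is exponentially stable, uniformly in $t_0$.

*Proof.* Fix $t\ge t_0$. For $\tau\in[t,t+T]$, let
$$W(\tau):=\int_t^\tau\Pi^*(s)\,ds,\qquad z(\tau):=W(\tau)\,\tilde e(\tau).$$
Then $z(t)=0$ and $\|W\|\le T$. The product rule and (6) give
$$\|\dot z\|=\|\Pi^*\tilde e+W\dot{\tilde e}\|\le c\,r.\tag{8}$$
Use in turn (1) and (2) for the desired formation, the Cauchy–Schwarz inequality, and (8) with (5):
$$\lambda\mu^2\|\delta(t+T)\|^2\le\|z(t+T)\|^2\le T\int_t^{t+T}\|\dot z\|^2d\tau\le\frac{Tc^2}{2k_p}\Big(\|\delta(t)\|^2-\|\delta(t+T)\|^2\Big).$$
Thus $(1+\sigma)\|\delta(t+T)\|^2\le\|\delta(t)\|^2$. Since $\|\delta\|$ is non-increasing, (7) follows. ∎

The proof of the main result is now complete. The same lines also give the localization result [3, Theorem 1].

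**Corollary 1.** Let $p(t)$ be a BPE formation with constants $T,\mu$ and velocity $v$, and let $\dot{\hat p}=v-L_B(t)\hat p$. Then, for every initial estimate, the error
$$\zeta:=\hat p-p-\tfrac1nUU^\top\big(\hat p(t_0)-p(t_0)\big)$$
satisfies (7) in place of $\delta$, with $k_p=1$ and $c=1+T\|L\|$.

*Proof.* Since $L_Bp=0$, the error $\zeta$ obeys (4) with $k_p=1$ and $\tilde e:=\bar H\zeta$. Take $\Pi^*:=\Pi$. Then (5) and (6) hold with $\kappa=1$, and the proof of Theorem 1 applies unchanged. ∎

**Remark 1** (Theorem 1 contains [3, Theorem 2]). The hypotheses of [3] are Assumptions 1 and 2, bounded desired velocities, and a separation bound $\|e_k(t)\|>\epsilon_0>0$. The velocity bound is not needed here. The separation bound implies Assumption 3(b). At the equilibrium itself, where $e=e^*$, it gives Assumption 3(a), which [3] also needs for the constant $\gamma$ in its proof to be positive.

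Nothing is lost if the separation bound is instead read as a condition on the given solution alone. Note that (5) does not use Assumption 3(a).

1. If $\sqrt2\|\delta(0)\|\le\epsilon_0/2$, then (5) gives $\|e_k^*(t)\|\ge\epsilon_0/2$ for all $t$. So (7) holds with $\kappa=2$, and exponential stability follows under this reading too.
2. If the solution converges, from an initial error of any size, then $\|e_k^*(t)\|\ge\epsilon_0/2$ for large $t$. As $e_k^*$ is continuous and never zero, Assumption 3(a) holds. So Theorem 1 covers every solution admitted by [3] that converges at all.

**Remark 2** (collisions). If $\sqrt2\|\delta(t_0)\|<\epsilon$, then Assumption 3(b) follows from 3(a). Indeed, as long as the solution exists, (5) keeps $\delta$ bounded and gives $\|e_k\|\ge\epsilon-\sqrt2\|\delta(t_0)\|>0$. The solution therefore extends to all $t\ge t_0$ without a collision between neighbors.

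**Remark 3** (dependence on $\mu$). The contraction constant in [3] is linear in $\mu$. The same vector $z$ yields this too. Put
$$x:=\tilde e(t+T),\qquad a^2:=x^\top z(t+T)=\int_t^{t+T}\|\Pi^*x\|^2d\tau,\qquad b^2:=\int_t^{t+T}r^2\,d\tau,$$
with $a,b\ge0$. Since $W(\tau)^2\le TW(\tau)\le TW(t+T)$, we have $\|W(\tau)x\|\le\sqrt T\,a$. By (6) and the Cauchy–Schwarz inequality,
$$a^2=\int_t^{t+T}\Big((\Pi^*x)^\top\Pi^*\tilde e+(Wx)^\top\dot{\tilde e}\Big)d\tau\le\kappa\,ab+k_pT\|L\|\,ab=c\,ab .$$
Hence $\lambda\mu\|\delta(t+T)\|^2\le a^2\le c^2b^2$, and (7) also holds with $\sigma=2k_p\lambda\mu/c^2$.

## V. EXAMPLES

The first example is the planar reference simulated in [3], with $k_p=1$. Four agents sit at the vertices of a square inscribed in a unit circle. The square turns at angular speed $\pi/6$ while its center moves at constant velocity. Each desired bearing makes half a turn in $T=6$, so $\int_t^{t+6}\pi_{g_k^*}\,ds=3I_2$. We may therefore take $\mu=3$ and $\epsilon=\sqrt2$. On any connected graph, collision-free solutions with $\|\delta(t_0)\|\le R$ satisfy (7) with
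$$\sigma=\frac{3\lambda}{(1+R+6\|L\|)^2}.$$
The constant $\gamma$ printed in [3] has $\max\|p^*(t)\|$ in its denominator, and this is infinite for a drifting reference. Lemma 1 avoids the issue by comparing edge lengths only.

The second example shows that Assumption 3(a) cannot be dropped for large initial errors. Take $n=d=2$, $k_p=1$, $t_0=0$, $p_1^*=0$ and $p_2^*(t)=\exp(-t)\,[\cos t\ \ \sin t]^\top$. The desired velocities are bounded, and the desired formation is BPE with $T=\pi$ and $\mu=\pi/2$. By (4), $\dot{\tilde e}=2\pi_{g_1}e^*$, so $\|\dot{\tilde e}(t)\|\le2\exp(-t)$. If $\|\tilde e(0)\|=5$, then $\|\tilde e(t)\|\ge3$ and $\|e(t)\|\ge2$ for all $t\ge0$. The agents stay apart, but the error does not tend to zero.

## VI. CONCLUSION

Consider a connected undirected graph and a BPE reference whose neighboring agents stay uniformly apart. Along collision-free solutions, exponential convergence under the bearing-only law of [3] follows from the pointwise relations of Lemma 1 and one differentiation of $\big(\int\Pi^*\big)\tilde e$. The argument gives an explicit rate on each bounded set of initial errors and also covers the associated observer. It does not determine which large initial errors lead to collisions.
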